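# Two Orders per Pass: Sharp Limits for Dual Reconstruction Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Reconstruction Smoothing (DReS) regularizes a model by evaluating it on $N$ mixtures of a batch of $B$ inputs and reconstructing the $B$ original outputs. It was proposed as an inexpensive regularizer of derivatives up to order four. We determine how high an order such a branch can reach, where order $q$ means that all polynomial models of degree below $q$ go unpenalized. For even $B$ and $N\ge B/2$, the highest order of a linear encoder–decoder pair whose coded samples are never multiples of a single input is exactly $\lfloor 2N/B\rfloor$. Our main result makes this limit quantitative, uniformly in the batch size. Suppose that the inputs are standard Gaussian and that every mixture has absolute correlation at most $\sqrt{1-\tau^2}$ with every input. Then every polynomial model $f$ of degree $k\ge\lfloor 2N/B\rfloor$ has mean squared discrepancy at least $c\,\tau^{2\lfloor N/B\rfloor}\|\nabla^kf\|^2/k!$, where $c>0$ is explicit and depends only on $N/B$. No norm or conditioning assumption is placed on the encoder or decoder. For even $B$ and small $\tau$, Lagrange interpolation between pairs of inputs attains both the order and the exponent. Letting the decoder read the standard-branch outputs of the other inputs raises the optimal order by exactly one.

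## 1 Introduction

A smoothness penalty is classified by the functions it leaves alone. A gradient penalty vanishes on constants, a curvature penalty vanishes on affine functions, and a penalty of order $q$ vanishes on polynomials of degree below $q$. A higher order lets a regularizer suppress oscillation while preserving low-degree structure. Computing such penalties by repeated backpropagation is expensive, which makes constructions based on function values attractive.

Moradi, Jahani-Nezhad, Akbarinodehi and Maddah-Ali [1] give one such construction. Their DReS module passes a spline through a batch, evaluates the model at $N$ other points of that spline, and recovers the $B$ outputs with a second spline. They bound the reconstruction error along the trajectory from above by a second derivative and from below by a fourth derivative. On this basis they interpret DReS as a higher-order regularizer.

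That analysis leaves the cost of higher order open. The derivatives in it belong to the composition of the model with the encoder, so they also involve low derivatives of the model. Its asymptotic form sends $N\to\infty$ with $B$ fixed, whereas training uses $N\le 2B$ and reads the reconstruction only at the $B$ inputs. One may therefore ask whether better nodes, splines or decoders could isolate fourth derivatives at the budgets used in practice, such as $N=1.5B$.

In this work, we show that they cannot, even approximately, unless the coded samples approach multiples of the inputs. The obstruction is a geometric inequality. If $N$ vectors keep a fixed angle from $B$ orthonormal vectors, and $N/B$ stays a fixed amount below $(k+1)/2$, then the $k$-th tensor powers of the orthonormal vectors keep a constant average distance from the span of the other $k$-th powers. That this distance is nonzero follows from known algebraic results, in particular the splitting theorem of Lovitz and Petrov [6]. Those results give no estimate of its size. They leave open that an ill-conditioned code makes it negligible, or that it vanishes as the batch grows. We exclude both possibilities.

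**Contributions.**

- **A lower bound independent of the batch size.** We prove the tensor inequality with explicit constants (Theorem 1). It bounds the discrepancy of every linear branch on Gaussian inputs in terms of its mixing strength (Corollary 1). For a random polynomial on an orthonormal batch, it also covers adaptive encoders and nonlinear decoders (Corollary 2).
- **A matching construction.** For even $B$, a pairwise module has the highest possible order. For small mixing strength it also has, up to constants, the smallest possible discrepancy on every polynomial that it does not reproduce (Theorem 2 and Corollary 3).
- **The value of the standard branch.** DReS computes the exact outputs in a parallel branch, but its decoder does not use them. Using the outputs of the other inputs gains exactly one order. For even $B$, this lowers the cost of order four from $2B$ to $1.5B$ coded samples.

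## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. All spaces are real and finite-dimensional. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $\|\cdot\|_*$ is the nuclear norm. Models are scalar-valued, and vector outputs can be treated coordinatewise. Outside Theorem 1 we assume $N\ge B/2$ and put
$$\rho=N/B,\qquad p=\lfloor 2\rho\rfloor\ge1 .$$
Note that $\lfloor p/2\rfloor=\lfloor\rho\rfloor$.

### 2.1 Learning Setup

Let $f:\mathbb R^d\to\mathbb R$ be the target block and let $z_1,\dots,z_B$ be its inputs. A *linear branch* consists of matrices $E\in\mathbb R^{N\times B}$ and $D\in\mathbb R^{B\times N}$, and computes
$$\tilde z_j=\sum_{i}E_{ji}z_i,\qquad \tilde f_i=\sum_j D_{ji}^{\top}f(\tilde z_j)=\sum_j D_{ij}f(\tilde z_j).$$
A branch *with reuse* may add to $\tilde f_i$ a fixed linear combination of the values $f(z_l)$, $l\ne i$. The *discrepancy* is
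$$\mathcal R(f)=\frac1B\sum_{i=1}^B\mathbb E\big(\tilde f_i-f(z_i)\big)^2,\qquad z_1,\dots,z_B\ \text{i.i.d. }\mathcal N(0,I_d).$$
Under squared loss, this is the expected auxiliary loss of a model that fits its labels exactly. The *order* of the branch is the largest $q$ such that $\mathcal R$ vanishes on all polynomials of degree below $q$.

A branch that copies its inputs has zero discrepancy and regularizes nothing, so we must measure how much it mixes. Let $v_j\in\mathbb R^B$ be the $j$-th row of $E$, and let $e_1,\dots,e_B$ be the standard basis. For $0<\tau\le1$, the branch is *$\tau$-separated* if
$$\operatorname{dist}(e_i,\mathbb Rv_j)\ge\tau\qquad\text{for all }i\in[B],\ j\in[N].\tag{1}$$
Equivalently, each nonzero coded sample has absolute correlation at most $\sqrt{1-\tau^2}$ with each input. We call $\tau$ the mixing strength, and call the branch *separated* if (1) holds for some $\tau>0$.

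DReS with $B\ge2$ is a separated linear branch. Indeed, natural splines reproduce affine functions, so its encoding points $\alpha_i$ and decoding points $\beta_j$ satisfy $\sum_iE_{ji}=1$ and $\sum_iE_{ji}\alpha_i=\beta_j$. A row parallel to $e_i$ would force $\beta_j=\alpha_i$, which the definition of DReS excludes.

### 2.2 Lagrange Interpolation

Let $s_1,\dots,s_q\in[0,1]$ be distinct, and let $\mathcal Ig$ be the polynomial of degree below $q$ that interpolates $g$ at these nodes. For $g\in C^q[0,1]$, possibly vector-valued, the Hermite–Genocchi formula [16] gives
$$g(t)-(\mathcal Ig)(t)=\frac{\prod_{\ell=1}^q(t-s_\ell)}{q!}\int_0^1g^{(q)}\,d\nu_t,\qquad t\in[0,1].\tag{2}$$
Here $\nu_t$ is a probability measure that depends only on $t$ and the nodes.

## 3 Pairwise Reconstruction Module

We first describe the module that attains the limits. We then explain why it cannot be improved and state the guarantees.

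### 3.1 Architecture

Let $B$ be even and $0<\tau\le1/(p+1)$. Split the batch into pairs, and fix the $p$ nodes
$$\{\tau,2\tau,\dots,\lceil p/2\rceil\tau\}\ \cup\ \{1-\tau,1-2\tau,\dots,1-\lfloor p/2\rfloor\tau\}.\tag{3}$$
For a pair $(z,z')$, put $g(s)=f((1-s)z+sz')$.

1. **Encoding.** Form the convex combinations $(1-s)z+sz'$ at the nodes (3).
2. **Computation.** Evaluate $f$ on them, which gives $g$ at the nodes.
3. **Decoding.** Return $(\mathcal Ig)(0)$ for $z$ and $(\mathcal Ig)(1)$ for $z'$. With reuse, add the node $1$ when decoding $z$ and the node $0$ when decoding $z'$.

Without reuse, this is the Lagrange code of Yu et al. [4] applied to blocks of two, with the nodes divided between the two ends of the segment. As an example with reuse, $N=1.5B$ and $\tau=1/4$ give
$$\tilde f(z)=4g(\tfrac14)-6g(\tfrac12)+4g(\tfrac34)-f(z'),$$
whose error is a fourth finite difference of $g$.

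The module needs $pB/2\le N$ model evaluations and $O(Nd)$ further operations. It has no trainable parameters.

### 3.2 Why a Pass Buys Two Orders

To defeat a decoder, it suffices to find a polynomial that vanishes on all coded samples but not on an input. A linearly independent set of up to $B$ coded samples is cut out by quadrics, so one pass of $B$ samples can be annihilated with two degrees. A smaller set lies in a hyperplane that misses some input, and costs one degree. Multiplying these polynomials suggests the threshold $N=(k+1)B/2$ for odd $k$.

The difficulty is to control norms. Coded samples can be nearly dependent at many different scales, and the quadrics may then have enormous coefficients. We split the samples into groups by maximizing a product of volumes. If a sample is nearly dependent on its own group, maximality forces it to lie at least as close to the span of every other group. In our quadrics these two small distances cancel, so no condition number appears. Even degrees need an additional rank argument for the remaining half pass.

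### 3.3 Theoretical Guarantees

For $k\ge1$ and $0<\gamma\le1$, define
$$c_k(\gamma)=\begin{cases}3^{1-k}\gamma^k,&k\text{ odd},\\[2pt] \big(\gamma/(8k)\big)^{3k+7},&k\text{ even}.\end{cases}$$

**Theorem 1 (Separation of tensor powers).** *Let $e_1,\dots,e_B$ be orthonormal vectors in a Euclidean space, and let $v_1,\dots,v_N$ be vectors in that space satisfying (1) for some $0<\tau\le1$. For $k\ge1$, put*
$$\varepsilon_{i,k}=\operatorname{dist}\big(e_i^{\otimes k},\ \operatorname{span}\{v_j^{\otimes k}:j\in[N]\}\big).$$
*If $\gamma:=1-\frac{2N}{(k+1)B}>0$, then*
$$\frac1B\sum_{i=1}^B\varepsilon_{i,k}^2\ \ge\ c_k(\gamma)\,\tau^{2\lfloor k/2\rfloor}.$$

The hypothesis on $\gamma$ always holds for $k=p$. We write $c(\rho)=c_p\big(1-\frac{2\rho}{p+1}\big)>0$ for the resulting constant.

**Corollary 1 (Linear branches).** *For every $\tau$-separated linear branch, every $d\ge1$, and every polynomial $f$ of degree $k\ge p$,*
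$$\mathcal R(f)\ \ge\ c(\rho)\,\tau^{2\lfloor\rho\rfloor}\,\frac{\|\nabla^kf\|^2}{k!}.$$
*With reuse, the same bound holds for $k\ge p+1$.*

Here $\nabla^kf$ is the constant tensor of $k$-th derivatives. The next corollary shows that the obstruction does not come from linearity.

**Corollary 2 (Adaptive encoders and nonlinear decoders).** *Let the batch $e_1,\dots,e_B\in\mathbb R^d$ be orthonormal. Let $f(z)=\langle G,z^{\otimes k}\rangle$, where $k\ge p$ and $G$ has independent standard Gaussian entries. Consider any procedure that observes $f$ only at $N$ adaptively chosen points satisfying (1), and then outputs estimates $\tilde f_1,\dots,\tilde f_B$. Then*
$$\frac1B\sum_i\mathbb E\big(\tilde f_i-f(e_i)\big)^2\ge c(\rho)\,\tau^{2\lfloor\rho\rfloor}.$$

**Theorem 2 (Pairwise module).** *Let $B$ be even and $0<\tau\le1/(p+1)$. Put $q=p$ without reuse and $q=p+1$ with reuse. The pairwise module is $\tau$-separated and has the following properties.*

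*(a) A continuous $f$ has $\mathcal R(f)=0$ if and only if it is a polynomial of degree below $q$.*

*(b) For $f\in C^q$, the error at either member of a pair $(z,z')$ is at most*
$$\frac{\lfloor\rho\rfloor!\ \tau^{\lfloor\rho\rfloor}}{q!}\ \max_{0\le s\le1}\big|\big\langle\nabla^qf((1-s)z+sz'),\,(z'-z)^{\otimes q}\big\rangle\big|.$$

*(c) Its encoder satisfies $\varepsilon_{i,k}\le \lfloor\rho\rfloor!\binom kp2^{p/2}\tau^{\lfloor\rho\rfloor}$ for all $i$ and $k$. In particular, $\varepsilon_{i,k}=0$ for $k<p$.*

Part (c) shows that the threshold in Theorem 1 is sharp, and that its exponent of $\tau$ is sharp when $k=p$. Combining the upper and lower bounds gives the following characterization.

**Corollary 3 (Optimal order and scaling).** *Let $B$ be even and $N\ge B/2$. The highest order of a separated linear branch with at most $N$ coded samples is $q=\lfloor2N/B\rfloor$ without reuse and $q=\lfloor2N/B\rfloor+1$ with reuse. In either setting, for every polynomial $f$ of degree at least $q$ and every $0<\tau\le1/(p+1)$,*
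$$\inf_{\tau\text{-separated branches}}\mathcal R(f)\ \asymp\ \tau^{2\lfloor N/B\rfloor},$$
*with constants that depend only on $f$ and $N/B$.*

All proofs are in Appendix A.

## 4 Consequences for the DReS Configurations

Table 1 evaluates Corollary 3 at three of the budgets used in [1].

*Table 1: Limits for separated linear branches with even $B$.*

| Budget | Highest order | Highest order with reuse | Least discrepancy on a polynomial of degree at least that order |
|---|---|---|---|
| $N=B$ | 2 | 3 | $\asymp\tau^2$ |
| $N=1.5B$ | 3 | 4 | $\asymp\tau^2$ |
| $N=2B$ | 4 | 5 | $\asymp\tau^4$ |

At $N=1.5B$ without reuse, every $\tau$-separated linear branch and every cubic $f$ satisfy
$$\mathcal R(f)\ge\tau^2\|\nabla^3f\|^2/3456,$$
whatever the batch size.

All experiments in [1] have $N<2B$, except for the second phase of SimCLR training. At those budgets, no choice of nodes or linear decoder gives order four without reuse. The remaining phase has $N=2B$. There the Chebyshev formulas as printed in [1] give $\beta_{2i}=\alpha_i$, so the branch copies every input and its discrepancy is identically zero.

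These statements do not contradict the trajectory bounds of [1]. A branch of low order can respond to fourth derivatives, but it must then penalize lower-degree structure as well.

## 5 Related Work

**Coded Computing.** DReS adapts the spline codes of general coded computing, whose error under stragglers and adversaries is analyzed in [2, 3]. Lagrange coded computing [4] recovers a degree-$k$ polynomial on $B$ inputs from $k(B-1)+1$ points of a single curve. It therefore reaches order four at $N=3B-2$. A regularizer need not tolerate erasures, which is why blocks of two are allowed here. Exact thresholds in coded computing do not always survive approximation: for matrix multiplication, Jeong et al. [5] nearly halve the threshold at arbitrarily small error. Theorem 1 rules out such a gain in our setting when the mixing strength is fixed.

**Dependencies among Tensor Powers.** The closest earlier result is the splitting theorem of Lovitz and Petrov [6, Theorem 4]. It implies that a matroid-connected family of $k$-th powers of vectors spanning $r$ dimensions has rank at least $k(r-1)+1$. Suppose that all $\varepsilon_{i,k}$ vanish under (1). A connected component containing $b\ge1$ inputs must then contain at least $k(\max(b,2)-1)+1\ge(k+1)b/2$ coded samples. The zero-error threshold is thus a short consequence of their theorem, and our contribution is the quantitative bound.

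Related exact statements include Kneser's theorem for products of codes [7] and the circuit bound of Li and Liu [8]. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan [10] assumes bounds on norms and on robust Kruskal ranks, and loses factors depending on the size of the problem. Theorem 1 concerns a different, averaged quantity and needs neither assumption.

Our proof borrows two ideas. Partitioning points into independent sets and multiplying forms that vanish on the parts is the method of Nagel and Trok [9] for Segre's bound. Controlling dual vectors by maximizing a volume goes back to Auerbach's lemma; see also [11].

**Data-Centric and Finite-Difference Methods.** Mixup [12] and interpolation consistency training [13] also evaluate a model between two inputs, and their derivative expansions are studied in [13, 14]. With $p=1$, $\tau=1/2$ and reuse, our module reduces to a midpoint consistency penalty of this kind. Finite differences also underlie the Hessian penalty [15]. These works analyze particular regularizers, whereas our lower bounds cover all separated linear branches.

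## 6 Conclusion

For even batch sizes, each pass of $B$ coded samples buys exactly two orders for a separated linear branch, and reusing the standard branch buys one more. Below the threshold, the discrepancy has a positive lower bound that does not depend on the batch size or on the conditioning of the code. Pairs of inputs already attain these limits, so a trajectory through the whole batch cannot improve the order or the exponent.

We have not optimized the dependence of $c_k(\gamma)$ on $k$ and $\gamma$, and the matching construction requires $\tau\le1/(p+1)$. We ran no experiments and make no claim that a higher order improves test accuracy.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

The proof has four parts: reductions, two lemmas, odd degrees, and even degrees.

#### Part 1: Reductions

For a tensor $T$ of order $k$, not necessarily symmetric, write $T(z)=\langle T,z^{\otimes k}\rangle$. We say that $T$ *vanishes on* $S\subseteq[N]$ if $T(v_j)=0$ for all $j\in S$. Define
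$$\delta_k(i,S)=\operatorname{dist}\big(e_i^{\otimes k},\operatorname{span}\{v_j^{\otimes k}:j\in S\}\big)=\max\{|T(e_i)|:\|T\|\le1,\ T\text{ vanishes on }S\}.$$
Taking the tensor product of two maximizers gives
$$\delta_{k+l}(i,S\cup S')\ge\delta_k(i,S)\,\delta_l(i,S').\tag{4}$$
With $S'=\varnothing$, this shows that $\varepsilon_{i,k}=\delta_k(i,[N])$ is nondecreasing in $k$.

We may assume that $v_1,\dots,v_N$ are linearly independent. To see this, enlarge the space by new orthonormal directions $b_1,\dots,b_N$ and replace $v_j$ by $v_j+tb_j$ with $t>0$. The new vectors are independent and still satisfy (1). Along a subsequence $t\to0$, the $B$ maximizing tensors converge to tensors of norm at most one that vanish at the original vectors. The bound therefore passes to the limit.

Let $P_S$ be the orthogonal projection onto $\{v_j:j\in S\}^\perp$. Then $\delta_1(i,S)=\|P_Se_i\|$, and Bessel's inequality gives
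$$\sum_i\|P_Se_i\|^2\ge B-|S|.\tag{5}$$

#### Part 2: A Partition and a Quadric

Consider a partition $[N]=I_0\sqcup\dots\sqcup I_m$, with empty parts allowed, and write $P_a=P_{I_a}$. For $x\in I_a$, put
$$w_x=\frac{P_{I_a\setminus\{x\}}v_x}{\|P_{I_a\setminus\{x\}}v_x\|^2}.$$
The vectors $w_x$, $x\in I_a$, form the dual basis of $(v_x)_{x\in I_a}$ within its span. Thus $\langle w_x,v_y\rangle=\mathbf 1_{x=y}$ for $x,y\in I_a$.

**Lemma 1.** *Let $\lambda_0,\dots,\lambda_m>0$. There is a partition such that, after rescaling each $v_x$ by a positive number,*
$$\|w_x\|=1\quad\text{and}\quad\|P_bv_x\|\le\lambda_a/\lambda_b\qquad\text{for all }x\in I_a,\ b\ne a.$$

*Proof.* Let $\operatorname{vol}(S)$ be the square root of the Gram determinant of $(v_j)_{j\in S}$, with $\operatorname{vol}(\varnothing)=1$. Choose a partition maximizing the positive quantity $\prod_a\lambda_a^{|I_a|}\operatorname{vol}(I_a)$. Moving $x$ from $I_a$ to $I_b$ multiplies this quantity by $(\lambda_b/\lambda_a)\|P_bv_x\|\|w_x\|$, so that factor is at most one. Now replace each $v_x$ by $\|w_x\|v_x$, which replaces $w_x$ by $w_x/\|w_x\|$. ∎

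The rescaling changes neither (1) nor any $\delta_k(i,S)$. We use this normalization from now on.

**Lemma 2.** *Let $I$ be one of the parts, and let $P$ be an orthogonal projection with $\|Pv_x\|\le K$ for all $x\in I$. There are numbers $\sigma_i\ge0$ with $\sum_i\sigma_i\le K|I|$ such that*
$$\delta_2(i,I)\ge\frac{\tau\|Pe_i\|^2}{1+\sigma_i}\qquad\text{for all }i.$$

*Proof.* Put $\hat v_x=v_x/\|v_x\|$ and
$$\sigma_i=\sum_{x\in I}|\langle e_i,Pv_x\rangle\langle e_i,\hat v_x\rangle|.$$
The Cauchy–Schwarz and Bessel inequalities give $\sum_i\sigma_i\le\sum_{x\in I}\|Pv_x\|\le K|I|$.

Fix $i$. Let $g_x$ be the component of $\hat v_x$ orthogonal to $e_i$, divided by its squared norm. Then $\langle g_x,\hat v_x\rangle=1$ and $\langle g_x,e_i\rangle=0$, and (1) gives $\|g_x\|\le1/\tau$. Consider
$$T=Pe_i\otimes e_i-\sum_{x\in I}\langle e_i,Pv_x\rangle\langle e_i,\hat v_x\rangle\ w_x\otimes g_x.$$
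At $v_y$ with $y\in I$, only the term $x=y$ of the sum survives, and it cancels the first term. Hence $T$ vanishes on $I$. Moreover $T(e_i)=\|Pe_i\|^2$ and $\|T\|\le1+\sigma_i/\tau\le(1+\sigma_i)/\tau$. ∎

When Lemma 2 is applied to $I_a$, we denote its numbers by $\sigma_{ia}$.

#### Part 3: Odd Degrees

Let $k=2m+1$, so that $N=(1-\gamma)(m+1)B$. The case $m=0$ is (5), so assume $m\ge1$.

Apply Lemma 1 with equal weights, and label the parts so that $I_0$ is smallest. Then $|I_0|\le(1-\gamma)B$. By (5), the numbers $\pi_i=\|P_0e_i\|^2$ have average at least $\gamma$.

Apply Lemma 2 to $I_1,\dots,I_m$ with $P=P_0$ and $K=1$. The numbers $t_i=1+\frac1m\sum_{a=1}^m\sigma_{ia}$ have average at most $1+N/(mB)\le3$. By (4) and the arithmetic–geometric mean inequality,
$$\varepsilon_{i,k}^2\ \ge\ \pi_i\prod_{a=1}^m\Big(\frac{\tau\pi_i}{1+\sigma_{ia}}\Big)^2\ \ge\ \tau^{2m}\,\frac{\pi_i^{2m+1}}{t_i^{2m}}.$$
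Hölder's inequality gives
$$\frac1B\sum_i\frac{\pi_i^{2m+1}}{t_i^{2m}}\ \ge\ \frac{\big(\frac1B\sum_i\pi_i\big)^{2m+1}}{\big(\frac1B\sum_it_i\big)^{2m}}\ \ge\ \frac{\gamma^k}{3^{k-1}}.$$
This proves the theorem for odd $k$.

#### Part 4: Even Degrees

Let $k=2m$ with $m\ge1$, so that $N=(1-\gamma)(m+\frac12)B$. Put $\xi=\gamma/8$ and $L=k/\xi$. We will use
$$\xi\ge2/L,\qquad L\ge16,\qquad N\le kB=\xi LB.$$
Apply Lemma 1 with $\lambda_0=1/L$ and $\lambda_1=\dots=\lambda_m=1$. For $a,b\ge1$, it gives
$$\|P_0v_x\|\le L\ \text{ and }\ \|P_bv_x\|\le1\quad(x\in I_a),\qquad\quad\|P_av_x\|\le1/L\quad(x\in I_0).\tag{6}$$
We will show that
$$\varepsilon_{i,k}\ge\tau^mL^{-3m-3}\qquad\text{for at least }\xi B\text{ indices }i.\tag{7}$$
This suffices, because the average of $\varepsilon_{i,k}^2$ is then at least $\xi\tau^kL^{-3k-6}\ge\tau^kL^{-3k-7}=c_k(\gamma)\tau^k$.

*Case 1: $|I_0|\ge(1-\gamma)B/2$.* The other parts have total size at most $(1-\gamma)mB$, so we may assume $|I_1|\le(1-\gamma)B$.

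The orthogonal projection $Q=\mathrm{Id}-P_0$ equals $\sum_{x\in I_0}v_xw_x^\top$. By (6),
$$\sum_i\|P_1Qe_i\|^2\le\operatorname{tr}(P_1Q)=\sum_{x\in I_0}\langle P_1v_x,w_x\rangle\le N/L\le\xi B.$$
Also $\|P_1e_i\|^2\le2\|P_0e_i\|^2+2\|P_1Qe_i\|^2$. Hence
$$\mu_i:=\min\{\|P_0e_i\|^2,\|P_1e_i\|^2\}\ \ge\ \tfrac12\|P_1e_i\|^2-\|P_1Qe_i\|^2.$$
By (5), $\sum_i\mu_i\ge\gamma B/2-\xi B=3\xi B$. Since $\mu_i\le1$, at least $2\xi B$ indices have $\mu_i\ge\xi$.

Apply Lemma 2 to $I_2,\dots,I_m$ with $P=P_1$ and $K=1$. At most $N/L\le\xi B$ indices have $\sum_{a\ge2}\sigma_{ia}>L$. This leaves at least $\xi B$ indices with $\mu_i\ge\xi$ and $\sum_{a\ge2}\sigma_{ia}\le L$. For these, use (4) with degree one on $I_0$ and $I_1$, and degree two on the other parts:
$$\varepsilon_{i,k}\ge\xi\Big(\frac{\tau\xi}{2L}\Big)^{m-1}\ge\tau^{m-1}L^{-2m+1}.$$
This implies (7).

*Case 2: $|I_0|<(1-\gamma)B/2$.* Here one quadric must vanish on both $I_0$ and $I_1$. Write $P=P_0$ and define
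$$\pi_i=\|Pe_i\|^2,\qquad u_x=\frac{Pv_x}{\|Pv_x\|}\ \ (x\in I_1),\qquad\kappa_i=\sum_{x\in I_1}\langle e_i,u_x\rangle^2,\qquad\eta=\tau L^{-6}.$$
The vectors $Pv_x$ are nonzero by linear independence.

**Lemma 3.** *Let $\mathcal G$ be a set of indices $i$ with $\pi_i\ge\xi$, $\kappa_i\le L$ and $\delta_2(i,I_0\cup I_1)\le\eta$. Then $(1-\xi)^2\sum_{i\in\mathcal G}\pi_i\le|I_0|$.*

*Proof.* For $x\in I_1$, put $a_{ix}=\langle w_x,e_i\rangle$. Write $\sin(y,y')$ for the sine of the angle between the lines through $y$ and $y'$. It equals the operator-norm distance between the projections onto these lines, so it satisfies the triangle inequality.

*Step 1: each $i\in\mathcal G$ has a large coefficient.* Consider
$$T=Pe_i\otimes Pe_i-\sum_{x\in I_1}\|Pv_x\|\,\langle e_i,u_x\rangle^2\ w_x\otimes u_x.$$
It vanishes on $I_0$ because all its second factors lie in the range of $P$. It vanishes on $I_1$ because $\langle w_x,v_y\rangle=\mathbf 1_{x=y}$ and $\langle u_y,v_y\rangle=\|Pv_y\|$. By (6), $\|T\|\le1+L\kappa_i\le2L^2$, so $|T(e_i)|\le2L^2\eta\le2L^{-4}$. On the other hand,
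$$T(e_i)=\pi_i^2-\sum_{x\in I_1}\|Pv_x\|\langle e_i,u_x\rangle^3a_{ix}\ \ge\ 4L^{-2}-L^2\max_{x\in I_1}|a_{ix}|,$$
where an empty maximum is zero. Thus some $x(i)\in I_1$ satisfies
$$|a_{i,x(i)}|\ge\alpha:=2L^{-4}.$$

*Step 2: large coefficients force alignment.* Let $i\in\mathcal G$ and $x\in I_1$. Let $y$ be the component of $Pe_i$ orthogonal to $u_x$. It lies in the range of $P$ and is orthogonal to $v_x$, so $w_x\otimes y$ vanishes on $I_0\cup I_1$. This tensor has norm $\|y\|$ and takes the value $a_{ix}\|y\|^2$ at $e_i$. Hence $|a_{ix}|\,\|y\|\le\eta$. Since $\|y\|=\sqrt{\pi_i}\,\sin(Pe_i,u_x)$, we obtain
$$|a_{ix}|\,\sin(Pe_i,u_x)\le\eta/\sqrt\xi.\tag{8}$$
In particular, $\sin(Pe_i,u_{x(i)})\le\eta/(\alpha\sqrt\xi)\le\sqrt\xi/2$.

*Step 3: choosing representatives.* Let $\mathcal C\subseteq\mathcal G$ be maximal subject to $\sin(Pe_i,Pe_l)>\sqrt\xi$ for all distinct $i,l\in\mathcal C$. By maximality, every $l\in\mathcal G$ has some $i\in\mathcal C$ with
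$$(1-\xi)\pi_l\le\big\langle e_l,\,Pe_i/\|Pe_i\|\big\rangle^2.$$
Summing over $l$ and using Bessel's inequality for each $i$ gives
$$(1-\xi)\sum_{l\in\mathcal G}\pi_l\le|\mathcal C|.\tag{9}$$
For distinct $i,l\in\mathcal C$, the triangle inequality gives $\sin(Pe_l,u_{x(i)})\ge\sqrt\xi/2$. By (8),
$$|a_{l,x(i)}|\le2\eta/\xi\le L\eta.\tag{10}$$

*Step 4: a rank bound.* For $i\in\mathcal C$, condition (1) provides a vector $h_i\perp v_{x(i)}$ with $\langle h_i,e_i\rangle=1$ and $\|h_i\|\le1/\tau$. The tensor
$$T_i=\frac{w_{x(i)}\otimes h_i}{a_{i,x(i)}}$$
vanishes on $I_1$ and has norm at most $1/(\alpha\tau)$.

Let $M=(T_i(e_l))_{i,l\in\mathcal C}$. Its diagonal entries equal one. By (10) and Bessel's inequality for $h_i$, each row of $M-\mathrm{Id}$ has norm at most $L\eta/(\alpha\tau)=1/(2L)$. Therefore $\|M-\mathrm{Id}\|_*\le|\mathcal C|/(2L)$.

For $l\in\mathcal C$, write $e_l^{\otimes2}=X_l+Y_l$, where $X_l\in\operatorname{span}\{v_j^{\otimes2}:j\in I_0\cup I_1\}$ and $\|Y_l\|\le\eta$. Let $M'=(\langle T_i,X_l\rangle)_{i,l\in\mathcal C}$. Every $T_i$ vanishes on $I_1$, so $M'$ has rank at most $|I_0|$. The nuclear norm of a product is at most the product of the Frobenius norms, so
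$$\|M-M'\|_*\le\Big(\sum_i\|T_i\|^2\Big)^{1/2}\Big(\sum_l\|Y_l\|^2\Big)^{1/2}\le\frac{|\mathcal C|\,\eta}{\alpha\tau}=\frac{|\mathcal C|}{2L^2}.$$
The matrix $\mathrm{Id}-M'$ acts as the identity on $\ker M'$, and so has at least $|\mathcal C|-|I_0|$ singular values that are at least one. Consequently
$$|\mathcal C|-|I_0|\le\|\mathrm{Id}-M'\|_*\le|\mathcal C|/L\le\xi|\mathcal C|.$$
Together with (9), this proves the lemma. ∎

We now finish Case 2. Apply Lemma 2 to $I_2,\dots,I_m$ with $P=P_0$ and $K=L$, and let
$$\mathcal A=\Big\{i:\ \pi_i\ge\xi,\ \ \kappa_i\le L,\ \ \sum_{a\ge2}\sigma_{ia}\le L^2\Big\}.$$
We have $\sum_i\kappa_i\le N$ and $\sum_i\sum_{a\ge2}\sigma_{ia}\le LN$. Each of the last two conditions therefore fails for at most $\xi B$ indices. The indices failing the first condition contribute at most $\xi B$ to $\sum_i\pi_i$. By (5),
$$\sum_{i\in\mathcal A}\pi_i\ge B-|I_0|-3\xi B.$$
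Let $\mathcal G=\{i\in\mathcal A:\delta_2(i,I_0\cup I_1)\le\eta\}$. Lemma 3 gives $\sum_{i\in\mathcal G}\pi_i\le|I_0|+2\xi B$. Since $\pi_i\le1$,
$$|\mathcal A\setminus\mathcal G|\ge B-2|I_0|-5\xi B\ge3\xi B.$$
For $i\in\mathcal A\setminus\mathcal G$, use (4) with degree two on $I_0\cup I_1$ and on each remaining part:
$$\varepsilon_{i,k}\ge\eta\Big(\frac{\tau\xi}{2L^2}\Big)^{m-1}\ge\tau^mL^{-3m-3}.$$
This proves (7) and completes the proof of Theorem 1. ∎

### A.2 Proof of Corollary 1

Theorem 1 with $k=p$ gives
$$\frac1B\sum_i\varepsilon_{i,p}^2\ge c(\rho)\,\tau^{2\lfloor\rho\rfloor}.\tag{11}$$
Regard the batch as a standard Gaussian vector $Z\in\mathbb R^B\otimes\mathbb R^d$. The error $\tilde f_i-f(z_i)$ is a polynomial in $Z$ of degree at most $k$. After regrouping tensor factors, its homogeneous part of degree $k$ is $\langle S_i,Z^{\otimes k}\rangle$, where
$$S_i=U_i\otimes\frac{\nabla^kf}{k!},\qquad U_i=\sum_jD_{ij}v_j^{\otimes k}-e_i^{\otimes k}.$$
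The tensor $S_i$ is symmetric because both of its factors are.

Write this homogeneous part as $\sum_{|\mathbf n|=k}b_{\mathbf n}Z^{\mathbf n}$. The $b_{\mathbf n}$ are also the degree-$k$ coefficients of the error in the orthogonal basis of monic Hermite polynomials. Hence
$$\mathbb E\big(\tilde f_i-f(z_i)\big)^2\ge\sum_{|\mathbf n|=k}\mathbf n!\,b_{\mathbf n}^2=k!\,\|S_i\|^2=\|U_i\|^2\,\frac{\|\nabla^kf\|^2}{k!}.$$
Since $\|U_i\|\ge\varepsilon_{i,k}\ge\varepsilon_{i,p}$, the first claim follows from (11).

With reuse, $U_i$ also contains multiples of $e_l^{\otimes k}$ for $l\ne i$. Let $T$ attain $\delta_{k-1}(i,[N])$. The tensor $e_i\otimes T$ has norm at most one, and it vanishes at every $v_j$ and at every $e_l$ with $l\ne i$. Pairing it with $U_i$ gives $\|U_i\|\ge\varepsilon_{i,k-1}\ge\varepsilon_{i,p}$ when $k\ge p+1$. ∎

### A.3 Proof of Corollary 2

Condition on any internal randomness of the procedure, and let $W_n=\operatorname{span}\{v_j^{\otimes k}:j\le n\}$. We claim that, given the first $n$ answers, the projection of $G$ onto $W_n$ is known and its projection onto $W_n^\perp$ is standard Gaussian.

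This follows by induction on $n$. The next query is determined by the earlier answers. Its answer reveals either nothing new or one coordinate of the remaining Gaussian vector, and that coordinate is independent of the orthogonal ones.

The conditional variance of $f(e_i)$ after all $N$ answers is therefore $\varepsilon_{i,k}^2\ge\varepsilon_{i,p}^2$, computed for the realized queries. No estimate has smaller conditional mean squared error. Since (11) holds for every realization, taking expectations completes the proof. ∎

### A.4 Proof of Theorem 2

Because $(p+1)\tau\le1$, the nodes (3) are distinct and lie in $[\tau,1-\tau]$. An encoder row has the form $v=(1-s)e_i+se_l$, with $\|v\|\le1$. The distances from $e_i$ and $e_l$ to $\mathbb Rv$ are $s/\|v\|$ and $(1-s)/\|v\|$, and all other basis vectors are at distance one. This proves (1).

*Part (b).* Put $m=\lfloor p/2\rfloor=\lfloor\rho\rfloor$. For each endpoint $t\in\{0,1\}$, there are nodes at distances $\tau,2\tau,\dots,m\tau$ from $t$. All other nodes, including the one added under reuse, are at distance at most one. The product in (2) is therefore at most $m!\,\tau^m$ in absolute value. The claim follows because
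$$g^{(q)}(s)=\big\langle\nabla^qf((1-s)z+sz'),(z'-z)^{\otimes q}\big\rangle.$$

*Part (c).* Apply (2), without reuse, to $g(s)=((1-s)e_i+se_l)^{\otimes k}$. The interpolant takes values in the span of the $v_j^{\otimes k}$, and the product rule gives $\|g^{(p)}(s)\|\le p!\binom kp2^{p/2}$. The bound on the product of node distances from part (b) completes the estimate.

*Part (a).* Polynomials of degree below $q$ have zero error by (b). Conversely, let $f$ be continuous with $\mathcal R(f)=0$. The Gaussian law has full support, so the error vanishes at every pair $(z,z+h)$. This identity is linear in $f$ and invariant under translation. It therefore also holds for the convolution $F$ of $f$ with any smooth compactly supported mollifier.

Apply (2) to $F$ on the pair $(z,z+rh)$, divide by $r^q$, and let $r\to0$. None of the nodes used to decode $z$ is zero, so $\langle\nabla^qF(z),h^{\otimes q}\rangle=0$ for all $z$ and $h$. Thus $F$ is a polynomial of degree below $q$. The function $f$ is a locally uniform limit of such $F$, and is therefore also a polynomial of degree below $q$. ∎

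### A.5 Proof of Corollary 3

A branch with fewer than $N$ coded samples can be padded with zero rows of $E$, which satisfy (1), and zero columns of $D$. Corollary 1 then shows that the order is at most $q$, and gives the lower bound on $\mathcal R(f)$.

Theorem 2(a) shows that order $q$ is attained. For a polynomial $f$, the maximum in Theorem 2(b) has a finite second moment that depends only on $f$ and $q$. Squaring that bound and taking expectations gives $\mathcal R(f)\le C(f,\rho)\,\tau^{2\lfloor\rho\rfloor}$ for the pairwise module. ∎
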